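\documentclass[11pt]{article}
\usepackage[a4paper,total={6.25in,9.25in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calE}{\mathcal{E}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sharp Quadrature Rates for the\\ Variance Gamma Pricing Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel solvers for pricing equations with jumps replace the L\'evy measure by a quadrature rule when no closed form is available. We determine the bias that this puts into the equation in the Variance Gamma model with variance rate $\nu$. The error is measured on put prices at a fixed time to maturity $\tau$, in the $L^2$ norm over the log-price. Consider the Gauss--Laguerre rule with $q$ nodes on each half-line, scaled to the two tails of the L\'evy measure. Its order of convergence depends on the arithmetic of the ratio of the tail exponents. If $\tau<\nu$, or if the ratio satisfies a Diophantine condition that holds almost everywhere, the error is asymptotic to an explicit constant times $q^{-1-\tau/\nu}$. If the ratio is rational, as in the symmetric model, the error is $q^{-2}$ up to logarithmic factors for every $\tau\ge\nu$. The cause is that the small Laguerre zeros lie close to a lattice. Among all positive rules with $2q$ nodes that do not depend on time or state, the smallest error has exact order $q^{-2-2\tau/\nu}$. Drift and diffusion corrections do not improve this order.
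\end{abstract}

{\small
\noindent\textbf{Keywords.} Partial integro-differential equations, Variance Gamma model, Gauss--Laguerre quadrature, lower bounds, exponential sums, kernel collocation.

\vspace{3mm}
\noindent\textbf{MSC Codes.} 65D32, 65R20, 60G51, 11L07, 91G60.}

\section{Introduction}\label{sec:intro}

Let $\nu>0$, $\zeta_+>1$ and $\zeta_->0$, and let
\[
\mu(dz)=\frac{e^{-\zeta_\pm|z|}}{\nu|z|}\,dz,\qquad \pm z>0,
\]
be the L\'evy measure of the Variance Gamma (VG) model. A European put with strike $K>0$ and maturity $T$ is priced by the partial integro-differential equation (PIDE)
\begin{equation}\label{eq:PIDE}
\begin{aligned}
\partial_tu+(r+\omega)\partial_xu+\int_\R\big(u(t,x+z)-u(t,x)\big)\,\mu(dz)-ru&=0,\\
u(T,x)&=(K-e^x)^+.
\end{aligned}
\end{equation}
Here $x$ is the log-price, $r$ is the interest rate, and $\omega=-\int(e^z-1)\,\mu(dz)$.

Filipovic and Tissot-Daguette~\cite{FT} solve linear operator equations by collocation in a reproducing kernel Hilbert space (RKHS). They prove that jump operators like the one in \eqref{eq:PIDE} have Riesz representers. In the VG model they compute these representers by Gauss--Laguerre quadrature on each half-line \cite[Section~4.4]{FT}. The equation passed to their solver therefore has a finitely supported measure in place of $\mu$. Its exact solution differs from the VG price. This bias is not analyzed in \cite{FT}. We ask how large it is, and how far a better choice of nodes and weights can reduce it.

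\paragraph{Contributions.}
Fix the time to maturity $\tau=T-t>0$ and put $a=\tau/\nu$. We measure the bias in $L^2(\R,dx)$.

First, we find the order of the Gauss--Laguerre rule with $q$ nodes on each half-line, applied in the variables $\zeta_\pm|z|$. The bias is asymptotic to an explicit multiple of $q^{-1-a}$ if $a<1$. The same holds for all $a$ if $\zeta_+/\zeta_-$ is not too well approximated by rationals. The parameters of \cite{FT} satisfy this condition.

Second, we show that the order saturates if $\zeta_+/\zeta_-$ is rational. For every $a\ge1$ the bias is then $q^{-2}$ up to logarithmic factors, however smooth the price is. The nodes that carry almost all of the jump intensity are close to an affine image of the hexagonal numbers $j(2j-1)$. As a result, the characteristic function of the discretized model fails to decay at certain frequencies near $q$, up to logarithmic factors. No error bound of order higher than two can thus hold on an open set of model parameters.

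Third, we show that the best positive rule with $2q$ nodes, independent of $(t,x)$, has a bias of exact order $q^{-2-2a}$ for all parameters. The Gauss--Laguerre rule attains at most half of the optimal order.

These results concern the exact solution of the discretized equation. We do not analyze the additional errors from collocation, regularization, or truncation of the domain.

\paragraph{Related literature.}
Gauss--Laguerre quadrature of jump terms is also used in the Gaussian-process pricing method of Servais and Hainaut~\cite{SH}. Cont and Voltchkova~\cite{CV} give error bounds for finite-difference discretizations of pricing PIDEs. Asmussen and Rosi\'nski~\cite{AR} study the replacement of small jumps by a diffusion. Kohatsu-Higa et al.~\cite{KOT} optimize compound Poisson approximations for a given jump intensity. Our cost is the number of nodes, and our payoff is not smooth. Hackmann and Kuznetsov~\cite{HK} approximate the L\'evy density by sums of exponentials. These are not point rules, and our lower bounds do not apply to them.

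For a single integral, Gauss rules on unbounded domains are known to be suboptimal. See Mastroianni and Monegato~\cite{MM} for the Laguerre weight. Kazashi et al.~\cite{KSG} prove that the Gauss--Hermite rule attains only half of the optimal order on Sobolev classes. This is the closest earlier analogue of the gap between $1+a$ and $2+2a$. Recent error estimates for Laguerre quadrature are given in \cite{CH,HY}. In our problem the price depends on the rule through a convolution exponential. Sums of many nodes then matter, and so does their arithmetic. We are not aware of earlier results on this effect for Gauss rules.

Several of our tools are classical. The approximation of Laguerre zeros by Bessel zeros is treated in \cite{Szego,Gatteschi}. Lattice effects in characteristic functions go back to Esseen~\cite{Esseen}, and revivals caused by quadratic frequencies are known as the Talbot effect \cite{BK}. Sums of squares are used in lower bounds for integration by, for example, Krieg and Vyb\'iral~\cite{KV}. Unbiased random rules with polynomial exactness appear in Haber~\cite{Haber}.

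\paragraph{Outline.}
Section~\ref{sec:prelim} defines the bias and describes the Gauss--Laguerre nodes. Section~\ref{sec:main} states the main results. Section~\ref{sec:examples} applies them to the parameters of \cite{FT}, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

The model parameters and $\tau$ are fixed throughout. Positive constants $c,C$ may depend on them, but not on $q$. We write $\|\alpha\|_\T$ for the distance from $\alpha$ to the nearest integer.

\subsection{Rules and Prices}

\begin{definition}
A \emph{$q$-rule} is a finite positive measure on $\R\setminus\{0\}$ that is supported on at most $2q$ points.
\end{definition}

If $\mu$ is replaced by a $q$-rule $\widetilde\mu$ in the integral term of \eqref{eq:PIDE}, the solution is
\[
\widetilde u(t,x)=e^{-r\tau}\,\E\big[(K-e^{x+\widetilde X})^+\big],
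\]
where $\widetilde X$ has the characteristic function
\[
\widetilde\varphi(\xi)=\exp\Big(i\tau(r+\omega)\xi+\tau\int(e^{i\xi z}-1)\,\widetilde\mu(dz)\Big).
\]
We write $u$, $X$, $\varphi$ for the corresponding objects under $\mu$. In particular,
\begin{equation}\label{eq:modphi}
|\varphi(\xi)|^2=(1+\xi^2/\zeta_+^2)^{-a}\,(1+\xi^2/\zeta_-^2)^{-a}.
\end{equation}
The \emph{bias} of the rule is $\calE(\widetilde\mu)\coloneqq\|\widetilde u(t,\cdot)-u(t,\cdot)\|_{L^2(\R)}$.

\begin{lemma}\label{lem:plancherel}
For every integrable random variable $\widetilde X$ with characteristic function $\widetilde\varphi$,
\begin{equation}\label{eq:plancherel}
\|\widetilde u(t,\cdot)-u(t,\cdot)\|_{L^2(\R)}^2
=\frac{K^2e^{-2r\tau}}{\pi}\int_0^\infty\frac{|\widetilde\varphi(\xi)-\varphi(\xi)|^2}{\xi^2(1+\xi^2)}\,d\xi.
\end{equation}
\end{lemma}

\subsection{Gauss--Laguerre Nodes and Weights}

Let $y_1<\dots<y_q$ be the zeros of the Laguerre polynomial $L_q$. Let $A_1,\dots,A_q$ be the Gauss weights for $e^{-y}\,dy$ on $(0,\infty)$. The substitutions $y=\zeta_\pm|z|$ give the \emph{Gauss--Laguerre rule}
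\begin{equation}\label{eq:GL}
\mu_q\coloneqq\frac1\nu\sum_{j=1}^qw_j\big(\delta_{y_j/\zeta_+}+\delta_{-y_j/\zeta_-}\big),
\qquad w_j\coloneqq\frac{A_j}{y_j}.
\end{equation}
The scaling is not specified in \cite{FT}. We use the one that matches the Laguerre weight to the tails of $\mu$. We denote the resulting characteristic function by $\varphi_q$ and set
\[
N\coloneqq4q+2,\qquad \ell\coloneqq\log N,\qquad \beta_j\coloneqq\pi\big(j-\tfrac14\big).
\]

\begin{lemma}\label{lem:nodes}
The following hold for all large $q$, with absolute implied constants.
\begin{enumerate}
\item For $1\le j\le\sqrt N\ell$,
\begin{equation}\label{eq:nodes}
Ny_j=\beta_j^2+\frac14+O\Big(\frac1{j^2}+\frac{j^4}{N^2}\Big),\qquad
w_j=\frac{2\pi}{\beta_j}e^{-y_j}\Big(1+O\Big(\frac1{j^2}+\frac{j^3}{N^2}\Big)\Big).
\end{equation}
The remaining weights $w_j$ sum to at most $2e^{-\ell^2/2}$.
\item Let $M\le N^{1/4}$ exceed a suitable absolute constant. There is a holomorphic function $\Theta$ on the disc $|\beta-\pi M|<\pi M/4$, real on the real axis, such that $\Theta(\beta_j)=Ny_j$ for all $\beta_j$ in the disc, and
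\begin{equation}\label{eq:Theta}
\Theta(\beta)=\beta^2+\frac14-\frac{7}{48\beta^2}+O(M^{-4}).
\end{equation}
\end{enumerate}
\end{lemma}

The first formula in \eqref{eq:nodes} can be rewritten as
\begin{equation}\label{eq:hexagonal}
\frac{2N}{\pi^2}\,y_j=j(2j-1)+\vartheta+O\Big(\frac1{j^2}+\frac{j^4}{N^2}\Big),
\qquad\vartheta\coloneqq\frac18+\frac1{2\pi^2}\approx0.176.
\end{equation}
For $q=12$, the first three values of the left-hand side are about $1.17$, $6.20$ and $15.33$.

\section{Quadrature Bias}\label{sec:main}

\subsection{The Gauss--Laguerre Rule}

We call the ratio $\varrho\coloneqq\zeta_+/\zeta_-$ \emph{Diophantine} if
\begin{equation}\label{eq:dioph}
\inf_{n\ge1}\,n^{3/2}\,\|n\varrho\|_\T>0.
\end{equation}
This holds for almost every $\varrho$ by the Borel--Cantelli lemma, and for every quadratic irrational by Liouville's theorem. Define $C_\star>0$ by
\begin{equation}\label{eq:Cstar}
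C_\star^2\coloneqq\frac{K^2e^{-2r\tau}a^2\,\Gamma(1+2a)}{2^{4+6a}}\,
(\zeta_+\zeta_-)^{2a}\big(\zeta_+^{-3-4a}+\zeta_-^{-3-4a}\big)\sum_{m\ge1}m^{-4-4a}.
\end{equation}

\begin{theorem}\label{thm:GL}
Let $a=\tau/\nu$ and let $\mu_q$ be the rule \eqref{eq:GL}.
\begin{enumerate}
\item If $a<1$, or if $\varrho$ is Diophantine, then
\[
\lim_{q\to\infty}q^{1+a}\,\calE(\mu_q)=C_\star.
\]
\item If $a\ge1$ and $\varrho$ is rational, then, for all large $q$,
\[
q^{-2}(\log q)^{-C}\le\calE(\mu_q)\le q^{-2}(\log q)^{C}.
\]
\item For every $\varrho$, we have $\liminf_{q\to\infty}q^{1+a}\calE(\mu_q)\ge C_\star$, and the upper bound in \textup{(ii)} holds if $a\ge1$.
\end{enumerate}
\end{theorem}

The proof treats low and high frequencies in \eqref{eq:plancherel} separately. Define
\[
G_q(\xi)\coloneqq\sum_{j=1}^qw_j(1-e^{i\xi y_j}),\qquad
\Delta(\xi)\coloneqq G_q(\xi)-\log(1-i\xi).
\]
Since $\int_0^\infty(1-e^{i\xi y})e^{-y}\,dy/y=\log(1-i\xi)$, we have
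\begin{align}
\varphi_q&=\varphi\,e^{-aD},& D(\xi)&\coloneqq\Delta(\xi/\zeta_+)+\overline{\Delta(\xi/\zeta_-)},\label{eq:D}\\
|\varphi_q|&=e^{-a\Sigma},& \Sigma(\xi)&\coloneqq\sum_\pm\sum_{j=1}^qw_j\big(1-\cos(\xi y_j/\zeta_\pm)\big).\label{eq:Sigma}
\end{align}
The first lemma shows that the rule resolves frequencies up to about $\sqrt q$. It also describes the error beyond this point, which produces the constant $C_\star$.

\begin{lemma}\label{lem:symbol}
For all $\xi\ge0$,
\begin{equation}\label{eq:low}
|\Delta(\xi)|\le4\xi\sqrt{1+\xi^2}\,\exp\Big(-\frac q{1+\xi^2}\Big).
\end{equation}
For each fixed $c>0$, uniformly in $c\sqrt N/\ell\le\xi\le N$,
\begin{equation}\label{eq:middle}
\Delta(\xi)=S(\xi)+O\Big(\frac{\xi\ell}N\Big),\qquad
S(\xi)\coloneqq-2i\sqrt{\frac{\pi(1-i\xi)}N}\sum_{m\ge1}\frac{(-i)^m}m\exp\Big(-\frac{Nm^2}{1-i\xi}\Big).
\end{equation}
\end{lemma}

The second lemma covers frequencies of order $q$ and higher. By \eqref{eq:hexagonal}, each half-line can resonate there. The arithmetic of $\varrho$ decides whether both do so at the same frequency.

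\begin{lemma}\label{lem:resonance}
The following hold as $q\to\infty$.
\begin{enumerate}
\item If $\varrho$ is rational, then $\Sigma\le C\log\ell$ on some interval of length one in $[cN,CN\sqrt\ell\,]$.
\item If $\varrho$ is Diophantine and $B>1$ is fixed, then $\Sigma\ge(1-o(1))\,\ell$ uniformly on $[N/\ell^4,N^B]$.
\end{enumerate}
\end{lemma}

\begin{remark}[The error in the RKHS]\label{rem:RKHS}
Consider a Gaussian kernel with spatial factor $e^{-\gamma|x-x'|^2/2}$, as in \cite{FT}. By Bochner's theorem, the squared RKHS distance between the representers of the exact and the discretized jump operator is $\nu^{-2}\,\E|D(Z)|^2$, where $Z\sim\mathcal N(0,\gamma)$. By \eqref{eq:low}, this is $O(e^{-c\sqrt q})$. Theorem~\ref{thm:GL} shows that this fast rate does not pass from the representers to the solution of the equation.
\end{remark}

\begin{remark}[Calls]
If $\omega$ is recomputed from the rule, put--call parity holds exactly, and calls have the same bias as puts. Suppose that $\zeta_+>2$. The proof of \eqref{eq:low}, applied to $e^{sy}$ with $-1/\zeta_-\le s\le1/\zeta_+$, shows that the change in $\omega$ is exponentially small in $q$. By \eqref{eq:plancherel}, so is the change in the bias. Theorem~\ref{thm:GL} thus holds for calls with this drift.
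\end{remark}

\subsection{Optimal Rules}

We now allow arbitrary nodes and positive weights. They may depend on the model parameters and on the fixed horizon $\tau$.

\begin{theorem}\label{thm:optimal}
There are constants $c,C>0$ such that the following hold for all large $q$.
\begin{enumerate}
\item Every $q$-rule $\widetilde\mu$ satisfies $\calE(\widetilde\mu)\ge c\,q^{-2-2a}$. This remains true if the drift $r+\omega$ in the discretized equation is replaced by any real number and any diffusion term $\frac12\varsigma^2\partial_{xx}u$ is added. Both constants may depend on $q$.
\item There is a $q$-rule $\widetilde\mu$ with $\calE(\widetilde\mu)\le C\,q^{-2-2a}$.
\end{enumerate}
\end{theorem}

The rule in (ii) is obtained by drawing nodes at random in the cells of a graded mesh. The randomness prevents the resonance of Lemma~\ref{lem:resonance}(i).

\section{Examples}\label{sec:examples}

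In the usual parametrization $(\theta,\sigma,\nu)$ of the VG model,
\[
\zeta_\pm^{-1}=\frac{R\pm\theta\nu}2,\qquad
\varrho=\frac{R-\theta\nu}{R+\theta\nu},\qquad
R\coloneqq\sqrt{\theta^2\nu^2+2\sigma^2\nu}.
\]
Suppose that $\theta,\sigma,\nu$ are rational. If $\theta=0$ or $R$ is rational, then $\varrho$ is rational. Otherwise $\varrho$ is a quadratic irrational. Hence Theorem~\ref{thm:GL} gives the order for all rational parameters and all maturities:
\[
\lim_{q\to\infty}\frac{-\log\calE(\mu_q)}{\log q}=
\begin{cases}
\min(1+\tau/\nu,\,2),&\text{if $\theta=0$ or $R$ is rational},\\
1+\tau/\nu,&\text{otherwise}.
\end{cases}
\]

\begin{example}
The experiment in \cite{FT} has $\theta=-0.14$, $\sigma=0.12$, $\nu=0.2$ and $\tau=1$, so that $a=5$. The table compares this case with two other values of $\theta$.
\begin{center}
\begin{tabular}{c|c|c|c}
$\theta$ & $\varrho$ & Gauss--Laguerre order & optimal order\\ \hline
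$-0.14$ & $(\sqrt{409}+7)/(\sqrt{409}-7)$ & $6$ & $12$\\
$-0.18$ & $5/2$ & $2$ & $12$\\
$0$ & $1$ & $2$ & $12$
\end{tabular}
\end{center}
These orders are asymptotic. They do not conflict with the accuracy reported in \cite{FT} for $q=12$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For VG put prices in $L^2$, positive rules with fixed nodes have optimal order $2+2\tau/\nu$. The tail-scaled Gauss--Laguerre rule has half of this order when the ratio of the tail exponents is Diophantine. It has order at most two when the ratio is rational. For $\tau>\nu$ and the null set of irrational ratios that violate \eqref{eq:dioph}, we only have the bounds of Theorem~\ref{thm:GL}(iii). An explicit deterministic rule of optimal order remains to be found. Nodes that vary with the collocation point are not covered by our lower bounds.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:prelim}}

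\begin{proof}[Proof of Lemma~\ref{lem:plancherel}]
Let $g(x)=(K-e^x)^+$, and let $F,\widetilde F$ be the distribution functions of $X,\widetilde X$. Then $g'\in L^1\cap L^2$ and $F-\widetilde F\in L^1$. Fubini's theorem gives
\[
\widetilde u(t,x)-u(t,x)=e^{-r\tau}\int_\R g'(x+z)\big(F(z)-\widetilde F(z)\big)\,dz.
\]
The Fourier transforms of $g'$ and $F-\widetilde F$ have moduli $K/\sqrt{1+\xi^2}$ and $|\widetilde\varphi(\xi)-\varphi(\xi)|/|\xi|$. The claim follows from Plancherel's theorem.
\end{proof}

We use the standard facts \cite[Chapters~5, 7 and 15]{Szego} that $A_j=1/(y_jL_q'(y_j)^2)$ and that $|L_n(y)|\le e^{y/2}$ for $y\ge0$. The Hermite interpolant of $e^{y/2}$ at the double nodes $y_j$ lies below $e^{y/2}$ and is integrated exactly. Hence
\begin{equation}\label{eq:expmoment}
\sum_{j=1}^qA_je^{y_j/2}\le\int_0^\infty e^{-y/2}\,dy=2.
\end{equation}
The expansions of Bessel functions and their zeros used below are in \cite[\S\S10.17, 10.18, 10.21]{DLMF}.

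\begin{proof}[Proof of Lemma~\ref{lem:nodes}]
(i): The function $v(s)\coloneqq\sqrt s\,e^{-s^2/(2N)}L_q(s^2/N)$ has the positive zeros $s_j=\sqrt{Ny_j}$. By Laguerre's equation,
\begin{equation}\label{eq:ODE}
v''+\Big(1+\frac1{4s^2}\Big)v=\frac{s^2}{N^2}\,v.
\end{equation}
The left-hand side vanishes for $f_1=\sqrt sJ_0(s)$ and $f_2=\sqrt sY_0(s)$, whose Wronskian is $2/\pi$. Since $v(s)\sim\sqrt s$ as $s\to0$, variation of constants gives
\[
v(s)=f_1(s)+\frac\pi{2N^2}\int_0^s\big(f_1(z)f_2(s)-f_1(s)f_2(z)\big)z^2v(z)\,dz.
\]
The functions $f_1,f_2$ are bounded on $(0,\infty)$, and their first two derivatives are bounded on $[1,\infty)$. For $s\le4\sqrt N\ell$ we have $s^3/N^2=o(1)$. On this range, Gronwall's inequality shows that $v$ is bounded. Hence $v-f_1=O(s^3/N^2)$, and $v'-f_1'=O(s^3/N^2)$ if also $s\ge1$.

Now $f_1\ge c\sqrt s$ on $(0,1]$ and $f_1^2+f_1'^2\ge c$ on $[1,\infty)$. The zeros of $v$ in this range therefore correspond in order to the positive zeros $b_j$ of $J_0$, and
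\begin{equation}\label{eq:sj}
s_j=b_j+O(j^3/N^2),\qquad v'(s_j)=f_1'(b_j)+O(j^3/N^2),\qquad j\le\sqrt N\ell.
\end{equation}
We have $b_j^2=\beta_j^2+\frac14+O(j^{-2})$ and $f_1'(b_j)^2=\frac2\pi(1+O(j^{-2}))$. The formula for $A_j$ gives $w_j=4e^{-y_j}/(s_jv'(s_j)^2)$. This proves \eqref{eq:nodes}. The remaining nodes exceed $\ell^2$, so the bound on their weights follows from \eqref{eq:expmoment}.

(ii): Let $U$ be the closed disc with center $\pi M$ and radius $\pi M/2$, and let $s_*$ be its highest point. Put $h_+=\sqrt{\pi s/2}\,H_0^{(1)}(s)$ and $h_-=\sqrt{\pi s/2}\,H_0^{(2)}(s)$. On $U$, Hankel's expansions give $h_\pm=e^{\pm i(s-\pi/4)}(1+O(1/M))$ and
\[
\Phi_0(s)\coloneqq\frac\pi4+\frac1{2i}\log\frac{h_+(s)}{h_-(s)}=s-\frac1{8s}+\frac{25}{384s^3}+O(M^{-5}).
\]
Moreover, $\Phi_0(b_j)=\beta_j$. The function $v_+=h_+m$ solves \eqref{eq:ODE} if $m$ is holomorphic and
\[
m(s)=1+\frac i{2N^2}\int_{s_*}^s\Big(\frac{h_-(s)}{h_+(s)}h_+(z)^2-h_+(z)h_-(z)\Big)z^2m(z)\,dz.
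\]
On the segment from $s_*$ to $s$ we have $\operatorname{Im}z\ge\operatorname{Im}s$, so the bracket is bounded. The integral term is thus an operator of norm $O(M^3/N^2)=O(M^{-5})$ for the supremum norm on $U$. Its Neumann series gives a holomorphic solution $m=1+O(M^{-5})$.

Put $v_-(s)=\overline{v_+(\bar s)}$ and $\Phi=\frac\pi4+\frac1{2i}\log(v_+/v_-)=\Phi_0+O(M^{-5})$. On the real axis, $\Phi$ is real and $v$ is the real part of a constant multiple of $v_+$. The values of $\Phi$ at the zeros $s_j\in U$ are therefore congruent modulo $\pi$. By \eqref{eq:sj}, $\Phi(s_j)-\beta_j=O(M^{-5})$. Hence this difference does not depend on $j$, and we subtract it from $\Phi$.

Since $\Phi(s)=s+O(1/M)$, Rouch\'e's theorem gives a holomorphic inverse on the smaller disc. Set $\Theta=(\Phi^{-1})^2$. Then \eqref{eq:Theta} follows from $\Phi(s)^2=s^2-\frac14+\frac7{48s^2}+O(M^{-4})$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

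\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
Let $\rho=-i\xi/(1-i\xi)$. The generating function of the Laguerre polynomials gives $e^{i\xi y}=(1-\rho)\sum_{n\ge0}\rho^nL_n(y)$. The Gauss rule is exact in degrees $n<2q$. For $n\ge2q$ we have $|\sum_jA_jL_n(y_j)|\le2$ by \eqref{eq:expmoment}. Hence
\[
|\Delta'(\xi)|=\Big|\sum_jA_je^{i\xi y_j}-\frac1{1-i\xi}\Big|
\le\frac{2|1-\rho|\,|\rho|^{2q}}{1-|\rho|}
\le4\sqrt{1+\xi^2}\,\exp\Big(-\frac q{1+\xi^2}\Big).
\]
The right-hand side is increasing in $\xi$, and $\Delta(0)=0$. This proves \eqref{eq:low}.

For \eqref{eq:middle}, we first compare $G_q$ with
\[
G^*(\xi)\coloneqq\sum_{j\ge1}\frac{2\pi}{\beta_j}\,e^{-\beta_j^2/N}\big(1-e^{i\xi\beta_j^2/N}\big).
\]
In both sums, the terms with $j>\sqrt N\ell$ contribute $O(e^{-c\ell^2})$. For the other terms we use \eqref{eq:nodes} and $|1-e^{i\xi y_j}|\le\min(2,C\xi j^2/N)$. We also use that $e^{-y}(1-e^{i\xi y})$ has derivative $O(\xi e^{-y})$ in $y$. Their total difference is then at most
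\[
C\sum_{j\le\sqrt N\ell}\frac{e^{-j^2/N}}j\Big(\frac1{j^2}\cdot\frac{\xi j^2}N+\frac{j^3}{N^2}+\frac\xi N\Big(1+\frac{j^4}{N^2}\Big)\Big)
\le C\Big(\frac{\xi\ell}N+\frac1{\sqrt N}\Big)\le C\,\frac{\xi\ell}N.
\]

Next, let $p_0=\pi^2/N$, $p_1=p_0(1-i\xi)$ and $\phi_p(s)=2s^+e^{-ps^2}$. Write $\widehat\phi_p(m)=\int\phi_p(s)e^{-2\pi ims}\,ds$. Integration along the segment from $p_0$ to $p_1$ and Poisson summation give
\[
G^*(\xi)=\int_{p_0}^{p_1}\sum_{j\in\mathbb Z}\phi_p\big(j-\tfrac14\big)\,dp
=\int_{p_0}^{p_1}\sum_{m\in\mathbb Z}(-i)^m\,\widehat\phi_p(m)\,dp.
\]
The term $\widehat\phi_p(0)=1/p$ contributes $\log(1-i\xi)$. Let $m\ge1$. Since $\arg p\in(-\pi/2,0]$, we may rotate the ray of integration in $\widehat\phi_p(-m)$ to $\arg s=\pi/4$. There $|e^{-ps^2}|\le1$, so $|\widehat\phi_p(-m)|\le C/m^2$. Also,
\[
\widehat\phi_p(m)-\widehat\phi_p(-m)=\int_\R2se^{-ps^2-2\pi ims}\,ds=-2i\pi^{3/2}m\,p^{-3/2}e^{-\pi^2m^2/p}.
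\]
Two integrations by parts, together with $|e^{-\pi^2m^2/p}|\le1$, give
\[
\int_{p_0}^{p_1}p^{-3/2}e^{-\pi^2m^2/p}\,dp
=\frac1{\pi^2m^2}\Big[p^{1/2}e^{-\pi^2m^2/p}\Big]_{p_0}^{p_1}+O\big(|p_1|^{3/2}m^{-4}\big).
\]
We now sum over $m$. The boundary terms at $p_1$ add up to $S(\xi)$, and those at $p_0$ to $O(e^{-N})$. All other terms add up to $O(|p_1|)=O(\xi/N)$.
\end{proof}

The proof of Lemma~\ref{lem:resonance} uses two known estimates for exponential sums.

\begin{itemize}
\item \emph{Van der Corput's estimate} \cite[Theorems~5.11 and 5.13]{Titchmarsh}. Let $n\ge3$. Let $f$ be real and smooth, with $\Lambda\le|f^{(n)}|\le h\Lambda$ on an interval $I$ of length at most $M$. Then, with $e_n=1/(2^n-2)$,
\begin{equation}\label{eq:vdC}
\Big|\sum_{j\in I}e^{if(j)}\Big|\le C_{n,h}\,M\big(\Lambda^{e_n}+(M^3\Lambda)^{-e_n}\big)+2.
\end{equation}
\item \emph{Weyl's inverse theorem} \cite[Proposition~4.3]{GT}. For each $\delta>0$ there is $C_\delta$ with the following property. Let $I$ be a nonempty interval of integers. If $|\sum_{j\in I}e^{2\pi i(\alpha j^2+\alpha'j)}|\ge\delta|I|$, then $\|m\alpha\|_\T\le C_\delta/|I|^2$ for some integer $1\le m\le C_\delta$.
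\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:resonance}]
(i): Choose positive integers $n_\pm$ with $n_+\zeta_+=n_-\zeta_-$. By Dirichlet's theorem, there is an integer $1\le n\le\sqrt\ell$ with $\|n\vartheta\|_\T\le1/\sqrt\ell$. Put $\xi_0=4Nnn_+\zeta_+/\pi$ and let $\xi\in[\xi_0,\xi_0+1]$. By \eqref{eq:hexagonal},
\[
\frac{\xi y_j}{2\pi\zeta_\pm}=nn_\pm\,j(2j-1)+nn_\pm\vartheta+O\Big(\frac n{j^2}+\frac{nj^4}{N^2}+\frac{j^2}N\Big).
\]
For $\ell\le j\le\sqrt N/\ell$, this lies within $C/\sqrt\ell$ of an integer, so $1-\cos(\xi y_j/\zeta_\pm)\le C/\ell$. By Lemma~\ref{lem:nodes}(i), the weights of these indices sum to $O(\ell)$, and all other weights sum to $O(\log\ell)$. Hence $\Sigma(\xi)\le C\log\ell$.

(ii): Fix small $\epsilon,\delta>0$. Constants in this part may depend on $\epsilon$, $\delta$ and $B$, but not on $\xi$. Put $\kappa_\pm=\xi/(N\zeta_\pm)$ and define $\chi\ge0$ by $N^\chi=\max(1,\xi/N)$. Then $c\ell^{-4}\le\kappa_\pm\le CN^\chi$.

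Split the indices into blocks $M\le j<1.1M$, where $M$ runs through the powers of $1.1$. Write $M^2=N^\eta$ and consider only $\epsilon\le\eta\le1-\epsilon$. Call a block \emph{flat} for the sign $\pm$ if
\[
\Big|\sum_{j\in I}e^{i\kappa_\pm Ny_j}\Big|\le\delta M\quad\text{for every subinterval $I$ of the block.}
\]
On these blocks, $w_j=(2+o(1))/j$ uniformly. By summation by parts, each block contributes at least $2\log1.1-2\delta-o(1)$ to \eqref{eq:Sigma} for each sign for which it is flat.

\emph{Step 1. For large $q$, blocks with $\epsilon\le\eta\le\min(\chi,\frac12)-\epsilon$ are flat for both signs.}
Here $M\le N^{1/4}$ and $\kappa_\pm\ge cN^\epsilon M^2$. The phase at $j$ is $f(j)$, where $f(s)=\kappa_\pm\Theta(\pi(s-\frac14))$. Let $n\ge3$ be fixed. By \eqref{eq:Theta} and Cauchy's estimates, $|f^{(n)}|$ is bounded above and below on the block by constant multiples of $\Lambda_n\coloneqq\kappa_\pm M^{-2-n}$.

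Take the least $n\ge3$ with $\Lambda_n\le1/M$. It is bounded in terms of $B$ and $\epsilon$. If $n=3$, then $M^3\Lambda_n\ge cN^\epsilon$. If $n>3$, then $M^3\Lambda_n\ge M$ by minimality. In both cases the bound \eqref{eq:vdC} is $o(M)$.

\emph{Step 2. For large $q$, blocks with $\frac32\chi+\epsilon\le\eta\le1-\frac12\chi-\epsilon$ are flat for at least one sign.}
Here $\kappa_\pm(M^{-2}+M^4/N^2)=O(N^{-\epsilon})$. By \eqref{eq:nodes}, the phase is within $o(1)$ of a quadratic polynomial in $j$ with leading coefficient $2\pi\alpha_\pm$, where $\alpha_\pm=\pi\kappa_\pm/2$.

Suppose that the block is flat for neither sign. An interval that violates flatness has at least $\delta M$ elements. Weyl's inverse theorem thus gives integers $1\le m_\pm\le C$ and $n_\pm$ with
\[
m_\pm\alpha_\pm=n_\pm+O(M^{-2}).
\]
Since $\alpha_\pm\ge c\ell^{-4}$ and $M^{-2}\le N^{-\epsilon}$, we have $1\le n_\pm\le CN^\chi$. From $\varrho\alpha_+=\alpha_-$ we obtain
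\[
|m_-n_+\varrho-m_+n_-|\le CM^{-2}\le CN^{-3\chi/2-\epsilon}.
\]
By \eqref{eq:dioph}, the left-hand side is at least $cN^{-3\chi/2}$. This is a contradiction for large $q$.

\emph{Step 3.} The ranges of $\eta$ in the two steps are disjoint. Counting the first one twice, their total length is at least
\[
2\big(\min(\chi,\tfrac12)-2\epsilon\big)^++(1-2\chi-2\epsilon)^+\ge1-6\epsilon.
\]
Consecutive values of $\eta$ differ by $2\log(1.1)/\ell$, and all terms in \eqref{eq:Sigma} are nonnegative. Hence
\[
\Sigma(\xi)\ge\Big((1-6\epsilon)\Big(1-\frac\delta{\log1.1}\Big)-o(1)\Big)\ell.
\]
Since $\epsilon$ and $\delta$ are arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GL}]
Let $\Xi_0=\sqrt N/\ell$ and $\Xi_1=N/\ell^4$. Split the integral in \eqref{eq:plancherel} at these two points into $I_0+I_1+I_2$. By \eqref{eq:low}, $|D(\xi)|\le C\xi e^{-c\ell^2}$ on $[0,\Xi_0]$. Hence $I_0=O(e^{-c\ell^2})$.

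\emph{Middle frequencies.} We have $|S(\xi)|\le C\ell\sqrt{\xi/N}$ for $1\le\xi\le N$. By Lemma~\ref{lem:symbol}, it follows that $D\to0$ uniformly on $[0,\Xi_1]$. From \eqref{eq:modphi} and \eqref{eq:D},
\[
I_1=(1+o(1))\,a^2(\zeta_+\zeta_-)^{2a}\int_{\Xi_0}^{\Xi_1}\xi^{-4-4a}|D(\xi)|^2\,d\xi.
\]
The remainder in \eqref{eq:middle} satisfies $\int_{\Xi_0}^\infty\xi^{-4-4a}(\xi\ell/N)^2\,d\xi\le\ell^CN^{-5/2-2a}$. To find the limit of $N^{2+2a}I_1$, we may therefore replace $\Delta$ by $S$ in $D$.

Substitute $\xi=\sqrt N/s$, so that $\xi^{-4-4a}\,d\xi$ becomes $N^{-3/2-2a}s^{2+4a}\,ds$. For fixed $s>0$ and $\zeta\in\{\zeta_+,\zeta_-\}$,
\[
N^{1/4}S(\xi/\zeta)=2\sqrt{\frac\pi{\zeta s}}\,\sum_{m\ge1}\frac{\epsilon_m}m\,e^{-m^2\zeta^2s^2}e^{-i\sqrt Nm^2\zeta s}+o(1),
\]
with constants $\epsilon_m$ of modulus one. On the range of integration, the left-hand side and the main term are bounded by $Cs^{-1/2}\sum_mm^{-1}e^{-cm^2s^2}$. This function is square integrable against $s^{2+4a}\,ds$, so dominated convergence applies.

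The frequencies $-m^2\zeta_+$ and $m^2\zeta_-$, $m\ge1$, which occur in $D$, are pairwise distinct. By the Riemann--Lebesgue lemma, all cross terms vanish in the limit. Thus
\[
\lim_{q\to\infty}N^{2+2a}I_1=a^2(\zeta_+\zeta_-)^{2a}\sum_\pm\sum_{m\ge1}\frac{4\pi}{\zeta_\pm m^2}\int_0^\infty s^{1+4a}e^{-2m^2\zeta_\pm^2s^2}\,ds.
\]
The last integral equals $\frac12\Gamma(1+2a)(2m^2\zeta_\pm^2)^{-1-2a}$. Since $N\sim4q$, we obtain
\begin{equation}\label{eq:I1}
\lim_{q\to\infty}q^{2+2a}\,\frac{K^2e^{-2r\tau}}\pi\,I_1=C_\star^2.
\end{equation}
This proves the lower bound in (iii).

\emph{High frequencies, all ratios.} By \eqref{eq:modphi},
\[
I_2\le2H+o(N^{-2-2a}),\qquad H\coloneqq\int_{\Xi_1}^\infty\xi^{-4}|\varphi_q(\xi)|^2\,d\xi.
\]
The function $|\varphi_q|^2$ is a characteristic function, and the triangle $W(\xi)=(1-|\xi|/\Xi_1)^+$ has a nonnegative Fourier transform. Hence, for every $\xi_0\in\R$,
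\[
\int W(\xi-\xi_0)|\varphi_q(\xi)|^2\,d\xi\le\int W(\xi)|\varphi_q(\xi)|^2\,d\xi\le C\int_0^{\Xi_1}|\varphi(\xi)|^2\,d\xi.
\]
The second inequality holds because $D\to0$ uniformly on $[0,\Xi_1]$. Covering $[\Xi_1,\infty)$ by intervals of length $\Xi_1$ gives
\[
H\le C\,\Xi_1^{-4}\int_0^{\Xi_1}|\varphi(\xi)|^2\,d\xi\le\ell^C\big(N^{-4}+N^{-3-4a}\big).
\]
For $a<1$ this is $o(N^{-2-2a})$, which proves (i) in that case. For $a\ge1$, together with \eqref{eq:I1}, it proves the upper bounds in (ii) and (iii).

\emph{Diophantine ratios.} Apply Lemma~\ref{lem:resonance}(ii) with $B=1+a$, and use $|\varphi_q|\le1$ beyond $N^B$. This gives
\[
H\le\Xi_1^{-3}N^{-2a+o(1)}+N^{-3B}=o(N^{-2-2a}),
\]
which completes the proof of (i).

\emph{Rational ratios.} On the interval of Lemma~\ref{lem:resonance}(i), we have $|\varphi_q|\ge\ell^{-C}$ and $|\varphi|\le CN^{-2a}$. This interval alone contributes at least $N^{-4}\ell^{-C}$ to the integral in \eqref{eq:plancherel}. The lower bound in (ii) follows.
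\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Put $p=2+2a$.

(i): Let $z_j$ be the nodes of $\widetilde\mu$. Define $\psi=-\log|\varphi|$ and
\[
\widetilde\psi(\xi)\coloneqq-\log|\widetilde\varphi(\xi)|=\frac{\tau\varsigma^2\xi^2}2+\tau\int(1-\cos\xi z)\,\widetilde\mu(dz).
\]
These functions do not depend on the drift. Set $Q=\psi-\widetilde\psi$, $n=4q+2$ and $\Xi=2n+1$.

\emph{Step 1. We have $\|Q\|_{L^2(-\Xi,\Xi)}\ge c$.}
Consider the real trigonometric polynomials of degree at most $n$ that vanish at all $\pm z_j$ and have a double zero at the origin. They form a space of dimension at least $2n+1-(4q+2)=n+1$. Let $(P_i)$ be an orthonormal basis of this space in $L^2([-\pi,\pi],dz/2\pi)$, and put
\[
F\coloneqq\frac1{2n+1}\sum_iP_i^2,\qquad f(z)\coloneqq F(z)\Big(\frac{\sin(z/2)}{z/2}\Big)^2.
\]
The mean of $F$ is at least $1/2$. The squares of an orthonormal basis of all trigonometric polynomials of degree at most $n$ sum to $2n+1$, so $0\le F\le1$. The space is invariant under reflection, so $F$ is even. The density of $\mu$ is bounded below on $[-\pi,\pi]$. Hence $\|f\|_{L^2(\R)}\le C$ and $\int f\,d\mu\ge c$.

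We can write $f(z)=\int\widehat f(\xi)\cos(\xi z)\,d\xi$, where $\widehat f$ is continuous and supported in $[-\Xi,\Xi]$. Since $f(0)=f''(0)=0$ and $f(z_j)=0$, Fubini's theorem gives
\[
\int\widehat f\,\widetilde\psi\,d\xi=0,\qquad\int\widehat f\,\psi\,d\xi=-\tau\int f\,d\mu.
\]
The claim follows from the Cauchy--Schwarz inequality and Plancherel's theorem.

\emph{Step 2.} Since $|e^Q-1|\le|\widetilde\varphi/\varphi-1|$, formulas \eqref{eq:modphi} and \eqref{eq:plancherel} give
\[
\delta^2\coloneqq\int_{-\Xi-1}^{\Xi+1}|e^{Q(\xi)}-1|^2\,d\xi\le Cq^{2p}\,\calE(\widetilde\mu)^2.
\]
It suffices to show that $\delta\ge c$. We may assume that $12\delta^2<1$. The set of points in $[-\Xi-1,\Xi+1]$ where $|Q|>1$ then has measure at most $4\delta^2<1/3$. For each $|\xi|\le\Xi$, there is thus $\eta\in[0,1]$ such that $|Q|\le1$ at the three points $\eta$, $\xi+\eta$ and $\xi-\eta$. Positivity of $\widetilde\mu$ gives
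\[
\big|\widetilde\psi(\xi+\eta)+\widetilde\psi(\xi-\eta)-2\widetilde\psi(\xi)\big|
=\tau\Big|\varsigma^2\eta^2+2\int\cos(\xi z)(1-\cos\eta z)\,\widetilde\mu(dz)\Big|\le2\widetilde\psi(\eta).
\]
The same inequality holds for $\psi$. Therefore $|Q(\xi)|\le1+\psi(\eta)+\widetilde\psi(\eta)\le2+2\psi(1)$. It follows that $|Q|\le C|e^Q-1|$ on $[-\Xi,\Xi]$. Step~1 now gives $\delta\ge c$.

(ii): It suffices to construct a rule with $O(q)$ nodes and bias $O(q^{-p})$. Partition $[q^{-p},1]$ at the points $(j/q)^p$, $1\le j\le q$. For each integer $1\le k<q$, partition $[k,k+1]$ into $\lceil q/k^2\rceil$ equal cells. Reflect these cells to the negative half-line. This gives $O(q)$ cells $I$ of length $|I|\le1$.

The $j$-th cell of the first kind has $\mu(I)\le C/j$ and $|I|\le Cj/q^2$. A cell in $\pm[k,k+1]$ has $\mu(I)\le Ce^{-ck}|I|$ and $|I|\le k^2/q$. Hence
\begin{equation}\label{eq:cells}
\sum_I\mu(I)^2\le C,\qquad\sum_I\mu(I)^2|I|^{2p-1}\le Cq^{-2p}.
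\end{equation}
Let $\varphi^0$ be the characteristic function obtained by restricting $\mu$ to the union of the cells, with the same drift. The integral of $|z|$ over the discarded part of $\mu$ is $O(q^{-p})$. Thus
\begin{equation}\label{eq:trunc}
|\varphi^0(\xi)-\varphi(\xi)|\le C|\xi|q^{-p}.
\end{equation}

Fix an integer $n\ge p$. For each closed cell $I$, consider the positive measures on $I$ that have the same moments of order $0,\dots,n-1$ as $\mu|_I$. They form a weakly compact, metrizable, convex set. A measure that charges $n+1$ disjoint sets can be perturbed in both directions within this set. Its extreme points therefore have at most $n$ atoms and no other mass. By Choquet's theorem \cite{Phelps}, every point of such a set is the barycenter of a probability measure on its extreme points. Hence there is a random extreme point $\widetilde\mu_I$ with mean $\mu|_I$.

Choose the $\widetilde\mu_I$ independently and set $\widetilde\mu=\sum_I\widetilde\mu_I$. This rule has $O(q)$ nodes, and $\widetilde\varphi=\varphi^0e^Y$, where
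\[
Y(\xi)\coloneqq\sum_IY_I(\xi),\qquad Y_I(\xi)\coloneqq\tau\int_Ie^{i\xi z}\,(\widetilde\mu_I-\mu)(dz).
\]
The $Y_I(\xi)$ are independent and centered. By Taylor's theorem, $|Y_I(\xi)|\le C\mu(I)\min(1,|I|\xi)^n$ for $\xi>0$. Put $V(\xi)=\sum_I\mu(I)^2\min(1,|I|\xi)^{2n}$. This function is bounded by \eqref{eq:cells}. Hoeffding's inequality for the real and imaginary parts gives $\E|Y|^4\le CV^2$ and $\E e^{4|Y|}\le C$. Therefore
\[
\E|e^Y-1|^2\le\E\big[|Y|^2e^{2|Y|}\big]\le CV.
\]
Together with \eqref{eq:trunc}, this yields $\E|\widetilde\varphi-\varphi|^2\le C|\varphi|^2V+C\xi^2q^{-2p}$. For $0<h\le1$, formula \eqref{eq:modphi} gives
\[
\int_0^\infty\frac{|\varphi(\xi)|^2\min(1,h\xi)^{2n}}{\xi^2(1+\xi^2)}\,d\xi\le Ch^{2p-1}.
\]
By \eqref{eq:plancherel} and \eqref{eq:cells}, we conclude that $\E[\calE(\widetilde\mu)^2]\le Cq^{-2p}$. Some realization of $\widetilde\mu$ satisfies the same bound.
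\end{proof}

\end{document}
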